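# Matching Class Proportions Is as Good as Fitting Labels: Exact Overfitting of Random ReLU Networks on Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks can fit every label in a training set and still predict well. When the only supervision consists of several *unlabeled* datasets and their *class priors*, the corresponding practice fails, because minimizing an unbiased risk estimator overfits badly. Partial risk regularization is an effective remedy, but its target levels were derived for separable classes, and no classifier attains them in the population when classes overlap. We prove that these levels are nevertheless correct for overlapping classes. An overparameterized ReLU network with Gaussian weights, conditioned only on reproducing the class proportions of each dataset, asymptotically draws its test predictions from the true class posterior. When the test priors equal the pooled training priors, its risk tends to that of the *supervised* nearest-neighbor rule. A vote over disjoint splits of the data attains the Bayes risk. More generally, we show that a rate–distortion problem governs the overfitting of every convex constraint on the partial risks. It follows that flooding and class-wise risk correction can lose an entire class even when the Bayes risk is arbitrarily small.

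## 1 Introduction

Supervised networks are routinely trained until they fit all of their labels. Since labels are often costly or private, it is natural to ask what a network should be made to fit when there are none.

We study this question for multi-class classification from multiple unlabeled (U) sets with known class priors (Lu et al., 2019; Tang et al., 2022), a relative of learning with label proportions. The risk can be rewritten in terms of the U sets, which gives consistent learning when model complexity is controlled. The same is true of methods that predict the set a point came from (Lu et al., 2021; Wei et al., 2024). Directly matching the proportions (Yu et al., 2015) is usually considered less reliable, as it can be inconsistent (Scott and Zhang, 2020).

For flexible models, however, the rewritten empirical risk becomes negative and the test error rises. The known remedies correct class-wise risks (Kiryo et al., 2017; Lu et al., 2020) or hold the total risk at a *flood level* (Ishida et al., 2020). Tang et al. (2022) obtained better empirical results with *partial risk regularization* (PRR), which pushes the predicted class proportions in each U set to its class priors. They justified these levels for separable classes and gave no generalization guarantee for PRR. With overlapping classes the levels can only be reached by memorization, so uniform convergence cannot explain the method.

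The effect of memorization is only partly understood even with labels. Networks often show *tempered* overfitting (Mallinar et al., 2022), and Nakkiran and Bansal (2020) conjectured that interpolators reproduce the label distribution at test time. The closest theorems concern shortest programs (Manoj and Srebro, 2023) and minimal or random threshold networks with binary weights (Harel et al., 2024). They give the limit $2\varepsilon(1-\varepsilon)$ for input-independent noise of rate $\varepsilon$, and an upper bound of order $\varepsilon\log(1/\varepsilon)$ for arbitrary noise. Zhu et al. (2026) and Nikolaou (2026) give related information-theoretic analyses with labels.

Like Harel et al. (2024), we study a random network conditioned on fitting the data, a common idealization of training (Chiang et al., 2023). Our networks are ordinary ReLU networks with Gaussian weights, and the class-conditional densities are arbitrary bounded densities. We prove three results.

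- Under PRR, the distribution of a test prediction converges to the class posterior, with an explicit error bound (Theorem 4). The network is conditioned on only $M(K-1)$ numbers, for $M$ sets and $K$ classes.
- Under any convex constraint on the partial risks, the limiting predictions solve a rate–distortion problem (Theorem 6). The other standard corrections can then fail severely (Proposition 7).
- For sufficiently rich distributions, a constraint recovers the posterior only if it contains a specific log-likelihood constraint. PRR does, and the other corrections generically do not (Theorem 8).

Supervised learning is the special case of pure sets. To our knowledge, the exact limit for Gaussian ReLU networks under input-dependent noise is new in that case too. We make no claim about gradient descent or about sampling the conditioned network efficiently.

Section 2 sets up the problem. Section 3 analyzes PRR, Section 4 treats other corrections, and Section 5 concludes. Proofs are in the appendices.

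## 2 From Fitting Labels to Fitting Class Proportions

Let $\mathcal X=[0,1]^d$, and let $p_1,\dots,p_K$ be bounded class-conditional densities with test priors $\pi_k>0$. A randomized classifier $Q$ maps $x$ to a probability vector $Q(x)$. Its risk is
$$R(Q)=\sum_{k}\pi_k\,\mathbb E_{p_k}[1-Q_k(x)].$$
Ordinary classifiers are the one-hot case, and $R^*$ denotes the Bayes risk.

The $m$-th U set has $n_m=\rho_m n$ independent points from $q_m=\sum_k\theta_{m,k}p_k$. The fractions $\rho_m>0$ are fixed, and $\Theta=(\theta_{m,k})\in\mathbb R^{M\times K}$ has full column rank. We write $S=(x_1,\dots,x_n)$ for the sample and $z_i$ for the index of the set containing $x_i$.

The pooled population is the triple $(X,Y,Z)$ with $\Pr(Z=m)=\rho_m$, $\Pr(Y=k\mid Z=m)=\theta_{m,k}$ and $X\sim p_Y$. Put
$$\bar\pi_k=\Pr(Y=k),\qquad \eta_k(x)=\Pr(Y=k\mid X=x),\qquad T_{m,k}=\Pr(Z=m\mid Y=k).$$
The matrix $T$ has full column rank, and the law of $Z$ given $X=x$ is $r(x)=T\eta(x)$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

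Let $\widehat P_{m,k}(g)$ be the fraction of the $m$-th set that a classifier $g$ assigns to class $k$. Then $1-\widehat P_{m,k}(g)$ is the empirical zero-one partial risk. The unbiased risk estimator of Tang et al. (2022) is $U(\widehat P(g))$, where
$$U=\sum_kU_k,\qquad U_k(P)=\sum_m w_{m,k}(1-P_{m,k}),\qquad (w_{m,k})=(\operatorname{diag}(\pi)\Theta^\dagger)^\top .$$

**Definition 1.** A *target* is a nonempty closed convex set $\mathcal A$ of row-stochastic $M\times K$ matrices. A classifier $g$ *fits* $\mathcal A$ if some $P\in\mathcal A$ satisfies $|\widehat P_{m,k}(g)-P_{m,k}|<1/n_m$ for all $m,k$.

The tolerance only allows rounding to integer counts. With the zero-one loss, the global minimizers of the standard objectives form the following targets.

| Method | Target |
|---|---|
| Unbiased estimator | the minimizers of $U$ |
| Flooding at level $b$ | $\{P:U(P)=b\}$ |
| Class-wise correction | $\{P:U_k(P)=0\text{ for all }k\}$ |
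| PRR | $\{\Theta\}$ |

For the last row, the PRR objective is $\alpha U(P)+(1-\alpha)\sum_{m,k}|w_{m,k}||P_{m,k}-\theta_{m,k}|$. Since $U(\Theta)=0$, its unique minimizer is $\Theta$ whenever $\alpha<1/2$ and no $w_{m,k}$ vanishes.

**The learner.** Fix $L\ge8$ and $\omega\in(2/3,1)$. Consider a fully connected ReLU network with $L$ hidden layers of width $D=\lceil n^\omega\rceil$, which predicts the largest of its $K$ linear outputs. It has order $n^{2\omega}\gg n$ parameters. Under the prior $\nu$, all weights and biases are independent centered Gaussians. Each weight matrix and each bias vector may have any common standard deviation in $[1/n,n]$, which includes the usual $1/\sqrt D$ scaling.

The learner draws $\widehat g$ from $\nu$ conditioned on fitting $\mathcal A$. If that event is null, it draws from $\nu$. Its *prediction law* is
$$Q_{n,k}(x)=\Pr(\widehat g(x)=k),$$
where the probability covers both the sample and the draw. Constants in $O(\cdot)$ may depend on everything except $n$.

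## 3 Learning with Partial Risk Regularization

We first relate the accuracy of any proportion-matching learner to how much it memorizes. We then show that random networks memorize as little as possible.

### 3.1 Memorization and the Class Posterior

**Theorem 2.** *Let $\widehat g$ be the output of any randomized learner with $\mathbb E\widehat P(\widehat g)=\Theta$, and let $Q_n$ be its prediction law. Then*
$$\mathbb E\,\mathrm{KL}\big(T\eta(X)\,\big\|\,TQ_n(X)\big)\le\frac{I(\widehat g;S)}{n}-I(Z;Y\mid X).$$

Matching the proportions therefore requires storing $nI(Z;Y\mid X)$ nats about the sample. This unavoidable amount is subtracted in the bound, so only the excess matters.

The reason is that the log-likelihood $\sum_i\ln T_{z_i,g(x_i)}$ of the set indices depends on $g$ only through $\widehat P(g)$. PRR fixes it at the value expected of the true labels. The proof combines the individual-sample information argument (Xu and Raginsky, 2017; Bu et al., 2020) with the backward-channel calculation of rate–distortion theory (Cover and Thomas, 2006).

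### 3.2 Theoretical Analysis of Random Networks

A *channel* $V(k\mid x,m)$ generates a label $\widehat Y$ from $(X,Z)$. Define
$$P^V_{m,k}=\Pr(\widehat Y=k\mid Z=m),\qquad Q^V_k(x)=\Pr(\widehat Y=k\mid X=x),$$
and write $I_V$ for mutual information under this channel.

Let $N=\lfloor D/(20(d+K))\rfloor$, and let $G$ be the largest power of two with $G^d\le N$. Divide $\mathcal X$ into $G^d$ equal cubes, and let $C$ be the cube containing $X$.

**Lemma 3.** *There is an event $\mathcal E$, determined by $S$ and of probability $1-O(n^{-3})$, such that for every target $\mathcal A$ and every channel with $P^V\in\mathcal A$,*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\ln\frac1{\nu(g\text{ fits }\mathcal A)}\right]\le n\,I_V(Z;\widehat Y\mid C)+O(D\ln n).$$

The coefficient of the first term must be exactly one for it to cancel in Theorem 2. Specifying all the weights of a memorizing network would be too costly. We instead specify $O(D)$ parameters that route each training point to its own entry of one weight matrix. That matrix stays random and supplies independent labels. Lower-bounding a prior probability through a subnetwork follows Buzaglo et al. (2024) and Harel et al. (2024).

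**Theorem 4.** *Let $\mathcal A=\{\Theta\}$ and*
$$\varepsilon_n=\sqrt{I(Z;X\mid C)+\frac{D\ln n}{n}}.$$
*Then $\varepsilon_n\to0$ and*
$$\mathbb E\|Q_n(X)-\eta(X)\|_1=O(\varepsilon_n).\tag{1}$$
*Moreover, uniformly over measurable $\phi:\mathcal X\times[K]\to[-1,1]$,*
$$\mathbb E_{\widehat g}\Big|\mathbb E_X\phi(X,\widehat g(X))-\mathbb E\phi(X,Y)\Big|=O(\varepsilon_n).\tag{2}$$
*In particular, $\mathbb E|R(\widehat g)-R(\eta)|=O(\varepsilon_n)$.*

By (2), no fixed test distinguishes the predictions of a single network from true labels. This is the behavior conjectured by Nakkiran and Bansal (2020), obtained here without labels.

If $\pi=\bar\pi$, the limit is
$$R(\eta)=\mathbb E\big[1-\|\eta(X)\|_2^2\big]\le2R^*,$$
the asymptotic risk of the supervised nearest-neighbor rule (Cover and Hart, 1967). It equals the limit for the same network fitted to true labels, which is the case $\Theta=I$, $\rho=\bar\pi$. Similar class priors affect the constant in the bound but not the limit.

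For an explicit rate, suppose that $\Theta$ has positive entries and $\eta$ is Lipschitz. Bounding KL by $\chi^2$ gives $I(Z;X\mid C)=O(D^{-2/d})$. For $d\ge5$, the choice $\omega=d/(d+2)$ then gives $\varepsilon_n=O(n^{-1/(d+2)}\sqrt{\ln n})$.

Voting removes the remaining gap to the Bayes risk, for any test priors.

**Corollary 5.** *Split every U set into $J$ equal parts. Apply the PRR learner for sample size $n/J$ independently to each of the $J$ resulting samples. Predict by plurality vote, giving a vote for class $k$ weight $\pi_k/\bar\pi_k$. The expected risk is at most $R^*+O(\varepsilon_{n/J}+J^{-1/2})$.*

For $M=K=2$, class-wise correction also has target $\{\Theta\}$. These results therefore cover the absolute-value correction of Lu et al. (2020) in the binary case.

## 4 Overfitting of Other Risk Corrections

We now describe the limit for an arbitrary target and apply it to the remaining methods.

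### 4.1 A General Law of Overfitting

**Theorem 6.** *For every target $\mathcal A$, the problem*
$$\min\big\{I_V(Z;\widehat Y\mid X):P^V\in\mathcal A\big\}\tag{3}$$
*has a minimizer. Every weak limit point of $Q_n$, in $L^2$ of the pooled distribution, equals $Q^V$ for a minimizer $V$. Hence every limit point of $\mathbb ER(\widehat g)$ equals $R(Q^V)$ for a minimizer $V$.*

On training points, the network uses as little information about set membership as the target permits. At a test point, it behaves as if that membership had been drawn at random from $r(x)$.

### 4.2 The Unbiased Estimator, Flooding and Class-wise Correction

Consider the symmetric matrix $\Theta=aI+\frac{1-a}K\mathbf 1\mathbf 1^\top$ with $0<a\le1$ and uniform $\pi$ and $\rho$. The only minimizer of $U$ is $P=I$. This forces $\widehat Y=Z$ and $Q^V=r$, so the unbiased estimator has limiting risk
$$(1-a)(1-1/K)+aR(\eta).$$
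This approaches random guessing as $a\to0$, while the limit for PRR stays at $R(\eta)$.

Flooding at an attainable risk level $b\ge R^*$ makes the minimum in (3) zero. Then $V=Q^V$, and the limiting risk is exactly $b$. Flooding thus works if the Bayes risk is known. A slightly lower level can be disastrous.

**Proposition 7.** *Let $0\le b\le0.1$ and $0<\epsilon\le0.1$. There is an instance with $M=K=3$, uniform test priors and $R^*=b+\epsilon/3$ on which PRR has limiting risk at most $2R^*$, while flooding at level $b$ has*
$$\liminf_{n\to\infty}\mathbb ER(\widehat g)\ge1/3-\epsilon.$$
*For $b=0$, the same lower bound holds for class-wise correction.*

In this example, negative estimated errors offset real ones. The cheapest way to create them is to misclassify a perfectly separable class.

### 4.3 Which Corrections Recover the Posterior

Suppose that $\Theta$ has positive entries. For a partition $\mathcal G$ of the U sets into groups, let $T^{\mathcal G}_{m,k}$ be the sum of $T_{m',k}$ over the group containing $m$. Let $P^{\mathcal G}$ be the proportion matrix of the channel $V(k\mid x,m)\propto\eta_k(x)T^{\mathcal G}_{m,k}$, and put
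$$\Lambda^{\mathcal G}(P)=\sum_{m,k}\rho_mP_{m,k}\ln T^{\mathcal G}_{m,k}.$$
For the partition into singletons we have $P^{\mathcal G}=\Theta$, and we write $\Lambda$ for $\Lambda^{\mathcal G}$. Call the densities *rich* if they are bounded away from zero and no nonzero homogeneous polynomial vanishes at $(p_1(x),\dots,p_K(x))$ for almost every $x$.

**Theorem 8.** *Let $\Theta$ have positive entries.*

*(a) If $\Theta\in\mathcal A$ minimizes $\Lambda$ over $\mathcal A$, the conclusions of Theorem 4 hold for $\mathcal A$.*

*(b) If the densities are rich and $Q_n\to\eta$ weakly, then for some partition $\mathcal G$, the matrix $P^{\mathcal G}$ lies in $\mathcal A$ and minimizes $\Lambda^{\mathcal G}$ over $\mathcal A$.*

*(c) Let $M=K\ge3$. For almost every $\Theta$ and all rich densities, $Q_n$ does not converge weakly to $\eta$ for any target that constrains only $(U_1,\dots,U_K)$ and on which $U\ne R(\eta)$.*

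By (a), a single linear constraint would suffice, with weights $\ln T_{m,k}$ in place of the unbiased weights. Part (c) covers class-wise correction, and flooding at every level other than $R(\eta)$.

## 5 Conclusion

We determined how conditioned Gaussian ReLU networks overfit on multiple unlabeled datasets. Fitting all partial risks to the levels given by the class priors has the same limiting effect on predictions as fitting the true labels, without any separability assumption. Coarser corrections lack this guarantee. It remains open whether gradient descent behaves similarly, and whether Corollary 5 holds for networks conditioned on a common sample.

## Appendix A. Proof of Theorem 2

We prove a more general inequality for later use. Let $\widehat g$ be any learner, let $\zeta=\zeta(\widehat g)\in\{0,1\}$, and let $Q^j$ be the prediction law given $\zeta=j$. For a uniform index $i$, let $\mathbb P$ be the law of $(x_i,z_i,\widehat g(x_i),\zeta)$. Let $\mathbb P'$ be the same law with $\widehat g$ replaced by a copy independent of $S$.

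Convexity of KL, data processing and independence of the $x_i$ give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac1n\sum_iI(\widehat g;x_i)\le\frac{I(\widehat g;S)}n.\tag{4}$$

Let $q$ be the density of $X$. The density of $\mathbb P'$ at $(x,m,k,j)$ is
$$q(x)\Pr(\zeta=j)\,Q^j_k(x)\,r_m(x).$$
Given a column-stochastic matrix $\widetilde T$, define a probability measure $\mathbb P''$ by replacing the factor $r_m(x)$ with $\widetilde T_{m,k}$. Under $\mathbb P$, the first two coordinates have the law of $(X,Z)$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb P'')\le\Delta:=\frac{I(\widehat g;S)}n-H(Z\mid X)-\sum_{m,k}\rho_m\,\mathbb E\widehat P_{m,k}(\widehat g)\ln\widetilde T_{m,k}.\tag{5}$$

Take $\zeta$ constant and $\widetilde T=T$. If $\mathbb E\widehat P=\Theta$, the sum in (5) equals $-H(Z\mid Y)$. Since $Z$ and $X$ are independent given $Y$,
$$H(Z\mid X)-H(Z\mid Y)=I(Z;Y\mid X).$$
The $(x,m)$-marginals of $\mathbb P$ and $\mathbb P''$ are $q(x)(T\eta(x))_m$ and $q(x)(TQ_n(x))_m$. Data processing proves the theorem. ∎

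We also record a consequence for general $\zeta$. Applying the argument for (4) to $\zeta$ shows that the $(x,m,j)$-marginals of $\mathbb P$ and $\mathbb P'$ have divergence at most $(\ln2)/n$. Pinsker's inequality, (5) and the triangle inequality give
$$\sum_j\Pr(\zeta=j)\,\mathbb E\|\widetilde TQ^j(X)-T\eta(X)\|_1\le\sqrt{2\Delta}+\sqrt{2\ln2/n}.\tag{6}$$

## Appendix B. Proof of Lemma 3

Throughout, $n$ is large.

**Step 1: the event.** Let $\xi_i$ be the first coordinate of $x_i$. Call $x_i$ *crowded* if $\lfloor N^2\xi_i\rfloor=\lfloor N^2\xi_j\rfloor$ for some $j\ne i$. Let $\mathcal E$ be the event that

1. every coordinate of every sample point is at distance at least $n^{-6}$ from $N^{-2}\mathbb Z\cup G^{-1}\mathbb Z$;
2. the $\xi_i$ are pairwise at distance at least $n^{-6}$;
3. at most $N$ points are crowded.

The densities are bounded, so conditions 1 and 2 fail with probability $O(n^{-3})$. The expected number of crowded points is $O(n^2/N^2)=o(N)$, because $\omega>2/3$. Moving one point changes that number by at most two. By McDiarmid's inequality, condition 3 fails with probability $e^{-\Omega(N^2/n)}$.

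For a labeling $y\in[K]^n$, let $n_{c,m,k}$ count the points in cube $c$ and set $m$ with label $k$. Let $\widehat I(y)$ be the empirical mutual information between set and label, conditional on the cube. Steps 2 and 3 show that, uniformly over $S\in\mathcal E$ and $y$,
$$\nu\big(\widehat P(g)=\widehat P(y)\big)\ge\exp\big(-n\widehat I(y)-O(D\ln n)\big).\tag{7}$$
The construction may depend on $S$ and $y$, since it only serves to lower-bound this probability.

**Step 2: an ideal subnetwork.** For a sample point with first coordinate $\xi$, put
$$u=N\xi-\lfloor N\xi\rfloor,\qquad t=\lfloor Nu\rfloor,\qquad c=\sum_{j=1}^dG^{j-1}\lfloor Gx^{(j)}\rfloor.$$
Set $s=\lfloor N\xi\rfloor$ if the point is not crowded. Give the crowded points distinct values $s\in\{N,\dots,2N-1\}$. Since $\lfloor N^2\xi\rfloor=N\lfloor N\xi\rfloor+t$, the addresses $(s,t)$ of the sample points are distinct.

A continuous piecewise linear function on $[0,\infty)$ with $p$ breakpoints is an affine combination of $p+1$ ReLU units. On the sorted sample, $s$ changes at most $3N$ times, across gaps of length at least $n^{-6}$. So $s$ and $s^2$ agree on the sample with piecewise linear functions of $\xi$ having at most $6N$ breakpoints and slopes $n^{O(1)}$.

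By condition 1, the same holds with $2N$ breakpoints for $u$ as a function of $\xi$, and for $t$ and $t^2$ as functions of $u$. Each summand of $c$ needs at most $2G$ breakpoints. A nonnegative quantity can be carried through a layer by one unit.

We use the hidden layers as follows. The table $B=(B_{ij})$ consists of weights between layers 5 and 6, and is arbitrary subject to $|B_{ij}|\le n^3$.

- Layers 1–2 compute $(s,s^2,u,c)$.
- Layers 3–4 compute $(s,s^2,t,t^2,c)$.
- Layer 5 carries $(t,t^2,c)$. For $0\le i<2N$, it computes $e_i=\operatorname{ReLU}(1-(s-i)^2)=\mathbf 1[s=i]$.
- Layer 6 carries $c$. For $0\le j<N$, it computes
$$\operatorname{ReLU}\Big(\sum_iB_{ij}e_i+n^3-3n^3(t-j)^2\Big)=\mathbf 1[t=j]\,(B_{st}+n^3).$$
- Layer 7 computes $v=B_{st}+n^3+3n^3c$, which is carried to layer $L-1$.

The pre-activations in layers 5 and 6 are affine in the preceding layer, because the squares $s^2$ and $t^2$ are available there.

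It remains to turn $v$ into a label. Let $f_{c,k}$ be the fraction of sample points in cube $c$ that $y$ labels $k$. For each occupied cube, divide $\mathbb R$ into intervals whose probabilities under the prior of a table entry are the nonzero $f_{c,k}$. Intersect each interval with $[-n^3,n^3]$ and remove length $n^{-5}$ from both ends. The prior density is at most $n$ and its standard deviation is at most $n$. So the resulting interval $J_{c,k}$ has probability at least
$$f_{c,k}-n^{-3}\ge(1-1/n)f_{c,k}.$$

The shifted intervals $J_{c,k}+n^3+3n^3c$ are pairwise at distance at least $n^{-5}$. Using layer $L$, make the $k$-th output a piecewise linear function of $v$ that equals one on the intervals for label $k$ and zero on the others. This needs at most $2KG^d$ breakpoints. The ideal network now predicts $k$ with margin one at each sample point for which $B_{st}\in J_{c,k}$.

Each layer uses at most $D$ units, which we call *live*. All ideal parameters and sample activations are bounded by $n^{O(1)}$. Outside the table, there are only $O(D)$ weights between live units, counting those whose ideal value is zero. Indeed, in every pair of consecutive layers other than 5 and 6, one layer has $O(1)$ live units. Between layers 5 and 6, each such weight touches a carried unit.

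**Step 3: its prior probability.** We first shrink the parameters using positive homogeneity. Let $\gamma=n^{-c_1}$. Scale the live activations in layer $\ell$ by $\gamma^\ell$, except for the $e_i$, which are scaled by $\gamma^6$. Scale the outputs by $\gamma^{L+1}$.

This leaves the table unchanged and multiplies every other nonzero ideal parameter by at most $\gamma$. For a large constant $c_1$, those parameters have magnitude at most $1/n$, and live activations on the sample are at most $n^{-6}$. Give each unused unit the ideal bias $-1/n$. Give the unused first-layer units ideal incoming weights zero.

Let $\delta=n^{-c_2}$, and impose three conditions on a draw from $\nu$:

- All biases, all first-layer weights, and all non-table weights from live units to live units or outputs are within $\delta$ of their ideal values.
- All remaining weights, except the $n$ addressed table entries, have magnitude at most $n^3$.
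- The addressed entries lie in intervals $J_{c,k}$ that produce a labeling with counts $n_{c,m,k}$.

For a large constant $c_2$, these conditions make the network agree with the ideal one on the sample. To see this, argue by induction over layers. Live activations differ from their ideal values by at most $n^{O(1)}\delta$. An unused first-layer unit receives weighted input at most $d\delta$. A later unused unit receives at most $D\cdot n^3\cdot2n^{-6}=o(1/n)$. The negative biases therefore keep all unused units at exactly zero. Finally, the output error is less than half the margin $\gamma^{L+1}$.

The three conditions concern disjoint sets of parameters, so they are independent. The first concerns $O(D)$ Gaussians, each with ideal value within one standard deviation of zero. Each lands in its required interval with probability $\Omega(\delta/n)$, for a total of $e^{-O(D\ln n)}$. The second has probability at least $1/2$.

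The addressed entries are independent. With $n_{c,m}=\sum_kn_{c,m,k}$, the third condition has probability at least
$$(1-1/n)^n\prod_{c,m}\binom{n_{c,m}}{n_{c,m,1},\dots,n_{c,m,K}}\prod_kf_{c,k}^{\,n_{c,m,k}}\ \ge\ \tfrac14(n+1)^{-G^dMK}e^{-n\widehat I(y)}.$$
Here we used the standard bound $\binom{a}{a_1,\dots,a_K}\ge(a+1)^{-K}\prod_k(a/a_k)^{a_k}$. Since $G^d\le D$, this proves (7).

**Step 4: choosing the labeling.** Draw $y'_i\sim V(\cdot\mid x_i,z_i)$ independently. Fix a rounding of the numbers $n_mP^V_{m,k}$ to neighboring integers that preserves row sums. Changing $O(\sqrt n)$ labels in expectation turns $y'$ into a labeling $y$ with these counts, which fits $\mathcal A$. Each change alters $n\widehat I$ by $O(\ln n)$, because $n\widehat I$ is a signed sum of terms $j\ln j$ over counts.

Consider an empirical distribution $\widehat p$ of $n$ independent observations on $a$ atoms, with mean $p$. It satisfies
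$$0\le H(p)-\mathbb EH(\widehat p)=\mathbb E\,\mathrm{KL}(\widehat p\|p)\le\sum_{j:p_j>0}\frac{\operatorname{Var}\widehat p_j}{p_j}\le\frac an.$$
Applying this to the four entropies that make up $\widehat I(y')$ gives
$$\mathbb E[n\widehat I(y)]\le nI_V(Z;\widehat Y\mid C)+O(G^d+\sqrt n\ln n).$$
Combining this with (7) proves the lemma. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

Let $\widetilde g$ equal $\widehat g$ on $\mathcal E$ and be a fresh draw from $\nu$ otherwise. The two learners differ with probability $O(n^{-3})$, so it suffices to study $\widetilde g$. The divergence of a conditioned prior from $\nu$ is the negative log-probability of the conditioning event. For any target and any $V$ with $P^V\in\mathcal A$, Lemma 3 therefore gives
$$I(\widetilde g;S)\le\mathbb E\,\mathrm{KL}(\operatorname{law}(\widetilde g\mid S)\|\nu)\le nI_V(Z;\widehat Y\mid C)+O(D\ln n).\tag{8}$$
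By convexity, $\mathbb E\widehat P(\widetilde g)$ is within $O(1/n)$ of $\mathcal A$.

For $\mathcal A=\{\Theta\}$, choose $V(k\mid x,m)=\Pr(Y=k\mid X=x,Z=m)$. Then $P^V=\Theta$ and
$$I_V(Z;\widehat Y\mid C)=H(Z\mid C)-H(Z\mid Y).$$
Take $\widetilde T_{m,k}=(1-1/n)T_{m,k}+1/(nM)$. Since $|\ln\widetilde T_{m,k}|\le\ln(nM)$,
$$-\sum_{m,k}\rho_m\,\mathbb E\widehat P_{m,k}(\widetilde g)\ln\widetilde T_{m,k}\le H(Z\mid Y)+O(\ln n/n).\tag{9}$$
Substituting (8) and (9) into (5) yields
$$\Delta\le H(Z\mid C)-H(Z\mid X)+O(D\ln n/n)=O(\varepsilon_n^2).$$
The dyadic partitions refine to the Borel σ-field. Martingale convergence gives $H(Z\mid C)\to H(Z\mid X)$, so $\varepsilon_n\to0$.

The matrix $T$ has a left inverse and $\widetilde T-T=O(1/n)$. Thus (6) implies
$$\sum_j\Pr(\zeta=j)\,\mathbb E\|Q^j(X)-\eta(X)\|_1=O(\varepsilon_n).\tag{10}$$
A constant $\zeta$ gives (1). For (2), let $\zeta$ record the sign of the difference inside the absolute value. The left side of (2) then equals
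$$\sum_j\Pr(\zeta=j)\Big|\mathbb E\sum_k\phi(X,k)\big(Q^j_k(X)-\eta_k(X)\big)\Big|,$$
which is bounded by (10).

The statement about risk follows from (2) and the identity
$$R(Q)=1-\mathbb E\sum_k\frac{\pi_k}{\bar\pi_k}\eta_k(X)Q_k(X).\tag{11}$$

For the corollary, let $\widehat Q(x)$ be the vector of vote frequencies. It is an average of $J$ independent one-hot vectors with mean $Q_{n/J}(x)$. Hence
$$\mathbb E\|\widehat Q(X)-\eta(X)\|_1\le\sqrt{K/J}+O(\varepsilon_{n/J}).$$
By (11), the expected excess risk of the weighted vote is at most $\max_k(\pi_k/\bar\pi_k)$ times this quantity. ∎

## Appendix D. Proof of Theorem 6

For a channel $V$ and a randomized classifier $Q$, define
$$F(V,Q)=\mathbb E\,\mathrm{KL}\big(V(\cdot\mid X,Z)\|Q(X)\big)=I_V(Z;\widehat Y\mid X)+\mathbb E\,\mathrm{KL}\big(Q^V(X)\|Q(X)\big).\tag{12}$$
Let $I^*$ be the infimum in (3). For each fixed $V$, martingale convergence gives $I_V(Z;\widehat Y\mid C)\to I_V(Z;\widehat Y\mid X)$. So (8) implies $\limsup I(\widetilde g;S)/n\le I^*$.

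Let $V_n$ be the conditional law of $\widetilde g(x_i)$ given $(x_i,z_i)$ for a uniform index $i$. Let $\widetilde Q_n$ be the prediction law of $\widetilde g$, which has the same limit points as $Q_n$. Inequality (4) says that $F(V_n,\widetilde Q_n)\le I(\widetilde g;S)/n$.

Both sequences are bounded. Every subsequence therefore has a further subsequence along which $(V_n,\widetilde Q_n)$ converges weakly in $L^2$ to some $(V,Q)$. Since $P^{V_n}=\mathbb E\widehat P(\widetilde g)$, we have $P^V\in\mathcal A$.

The functional $F$ is jointly convex, and it is strongly lower semicontinuous by Fatou's lemma. It is thus weakly lower semicontinuous, so $F(V,Q)\le I^*$. By (12), $V$ is a minimizer and $Q=Q^V$. Finally, $\mathbb ER(\widehat g)=R(Q_n)$, and $R$ is weakly continuous by (11). ∎

## Appendix E. Proof of Proposition 7

Let $u_1,u_2,u_3$ be uniform densities on disjoint boxes, and put $\beta=3b+\epsilon$. Define
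$$p_1=(1-\beta)u_1+\beta u_2,\qquad p_2=u_2,\qquad p_3=u_3,$$
$$q_1=\frac{p_1+\epsilon p_3}{1+\epsilon},\qquad q_2=p_2,\qquad q_3=p_3.$$
Take $\rho_1=\rho_2$ and a small $\rho_3$. The Bayes risk is $\beta/3$. Only the second box is ambiguous, and $\eta_1\le\beta$ there. Thus $R(\eta)\le2\beta/3$, and Theorem 4 gives the claim for PRR.

Inverting $\Theta$ gives
$$3U_1=1-(1+\epsilon)P_{1,1}+\epsilon P_{3,1},\qquad 3U_2=1-P_{2,2},\qquad 3U_3=1-P_{3,3}.$$
Consider the channel that outputs 1 on the first box and 2 on the second. On the third box, it outputs 3 if $Z=3$ and 1 otherwise. It has $(U_1,U_2,U_3)=(b,0,0)$, so it is feasible for the targets in question. Its output is a function of $X$ and $\mathbf 1[Z=3]$. The minimum in (3) is therefore at most the binary entropy of $\rho_3$, which tends to zero with $\rho_3$.

Let $V$ be any minimizer, and put $a_j=\mathbb E_{u_j}Q^V_1$. Pinsker's inequality for the first two sets gives, as $\rho_3\to0$,
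$$(1+\epsilon)P^V_{1,1}\le1-\beta+\beta a_2+\epsilon a_3+o(1),\qquad P^V_{2,2}\le1-a_2+o(1).$$
Hence
$$3b=3U(P^V)\ge\beta+(1-\beta)a_2-\epsilon a_3-o(1).$$
This forces $a_3\ge1-o(1)$, uniformly over minimizers. Almost all of class 3 is then assigned to class 1, so $R(Q^V)\ge1/3-o(1)$. Fix $\rho_3$ small enough and apply Theorem 6. ∎

## Appendix F. Proof of Theorem 8

**(a)** The channel used in Appendix C is feasible because $\Theta\in\mathcal A$. Inequality (9) holds because $\Lambda\ge\Lambda(\Theta)=-H(Z\mid Y)$ on $\mathcal A$. The rest of that proof is unchanged.

**(b)** By Theorem 6, some minimizer $V$ has $Q^V=\eta$. Write $P=P^V$. We first identify $V$ as an information projection, following Csiszár (1975). For each $m$, maximize
$$\sum_kP_{m,k}\lambda_k-\mathbb E_{q_m}\ln\sum_k\eta_ke^{\lambda_k},$$
where both sums run over the $k$ with $P_{m,k}>0$. A maximum exists because $\eta$ is bounded away from zero. Set $a_{m,k}=e^{\lambda_k}$ on this support and $a_{m,k}=0$ elsewhere.

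By stationarity, the channel
$$V^a(k\mid x,m)=\frac{a_{m,k}\eta_k(x)}{\langle a_m,\eta(x)\rangle}$$
has proportion matrix $P$. The expectation of $\ln(V^a/\eta)$ under a channel depends only on its proportion matrix. Therefore
$$F(V,\eta)=\mathbb E\,\mathrm{KL}(V\|V^a)+F(V^a,\eta).$$
The left side equals $I^*$, and the last term is at least $I^*$ by (12). So $V=V^a$.

Let $\mathcal G$ group the sets whose rows $a_m$ are proportional. Normalize the rows in each group $A$ to a common vector $a_A$, and let $T_A$ be the sum of the corresponding rows of $T$. The equation $Q^V=\eta$ becomes
$$\sum_{A\in\mathcal G}\frac{\langle T_A,\eta(x)\rangle}{\langle a_A,\eta(x)\rangle}\,a_A=\mathbf 1\quad\text{for almost every }x.$$
Clearing denominators gives homogeneous polynomial equations in $\eta$. By richness, they hold identically. The linear forms $\langle a_A,\cdot\rangle$ are pairwise nonproportional, so each must divide its own numerator $\langle T_A,\cdot\rangle$. Thus $a_A\propto T_A$ and $P=P^{\mathcal G}$.

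Now let $P'\in\mathcal A$, and define the feasible channel $V_s(k\mid x,m)=(1-s)V(k\mid x,m)+sP'_{m,k}$. Then
$$I^*\le F(V_s,\eta)=I^*+s\big(\Lambda^{\mathcal G}(P')-\Lambda^{\mathcal G}(P)\big)+\mathbb E\,\mathrm{KL}(V_s\|V).$$
The last term is $O(s^2)$ because $V$ is bounded away from zero. Letting $s\downarrow0$ proves (b).

**(c)** Write $P=\Theta\Gamma$, so that $U_k(P)=\pi_k(1-\Gamma_{k,k})$. Suppose that $Q_n\to\eta$ weakly, and take $\mathcal G$ from (b). If $\mathcal G$ had only one group, its channel would be $\eta$ and $U(P^{\mathcal G})=R(\eta)$, which is excluded. So $\mathcal G$ has at least two groups.

The matrix $P^{\mathcal G}$ has positive entries. Adding $s$ to $\Gamma_{1,2}$ and subtracting $s$ from $\Gamma_{1,3}$ changes no $U_k$, so it stays in $\mathcal A$ for small $s$ of either sign. Minimality of $\Lambda^{\mathcal G}$ then forces
$$\sum_m\rho_m\theta_{m,1}\ln\frac{T^{\mathcal G}_{m,2}}{T^{\mathcal G}_{m,3}}=0.$$

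The left side is real analytic on the connected set of positive row-stochastic matrices $\Theta$. It is not identically zero. To see this, take the first two columns equal, and let $\theta_{m,3}/\theta_{m,1}$ be constant within groups and different between them. The expression is then $\bar\pi_1$ times the KL divergence between two distinct distributions on groups.

Its zero set therefore has measure zero. A union over the finitely many partitions proves (c). ∎
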